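\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\Sig}{\operatorname{Sig}}

\begin{document}

\title{Connecting lemmas for control-affine systems and limits of controllable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the controlled chains of a control-affine system in a compact set can all be turned into true trajectories by one small perturbation of the system. If the vector fields have no common zero, the perturbation can be taken arbitrarily $C^2$-small, with the same number of inputs and the same bounded control range. One input suffices, and no rank or genericity condition is needed. Consequently, such a system on a closed manifold is a $C^2$-limit of controllable systems if and only if it has no strict barrier. Both results hold in the $C^\infty$ topology, with an explicit perturbation, under a rank condition on the brackets of length at most three along trajectories. Under the Lie algebra rank condition alone, a $C^\infty$-small change of the drift connects the chains, provided that the control range is enlarged by a factor depending only on the range and on the bracket length.
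\end{abstract}

\section{Introduction}

Linear control systems on Lie groups go back to Markus \cite{Mar} and to Ayala and Tirao \cite{AyTi}. By a theorem of Jouan \cite{Jouan}, they and their projections model the control-affine systems whose vector fields are complete and generate a transitive finite-dimensional Lie algebra. They are therefore a good place to learn what the Lie algebra rank condition (LARC) can and cannot guarantee. On solvable groups, the LARC and a compactness assumption produce a control set with nonempty interior \cite{DS}. Without that assumption the situation is delicate, as the three-dimensional classification by Da Silva, Grama and Otero Robles shows. Their Theorem 4.4 in \cite{DGO} applies to the family
\begin{equation}\label{spiral}
\dot t=u,\qquad \dot v=\rme^{(\mu+i)t}-1,\qquad (t,v)\in\R\times\C.
\end{equation}
For $\mu=0$ the function $\operatorname{Re}v$ never increases, and all control sets have empty interior, however large the control range is. For every $\mu\neq0$ the system is controllable, however small the range is. So an obstruction that no amount of control overcomes is removed by an arbitrarily small change of the system. This leads to a question that makes sense for any control-affine system: which failures of controllability survive perturbation?

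There is an obvious candidate. A \emph{strict barrier} is a hypersurface that separates the state space and that all admissible velocities cross transversally in the same direction. On a closed manifold, a strict barrier persists under perturbation, and none exists exactly when the system is chain controllable, that is, controllable with the help of arbitrarily small jumps. Controllability also persists under perturbation (Sussmann \cite{Su76}). The systems in between are those that are chain controllable but not controllable. To decide whether they can be made controllable, one has to remove an unbounded number of jumps, made in arbitrary directions, by a single time-independent perturbation.

For dynamical systems without control, this is the subject of the closing and connecting lemmas of Pugh \cite{Pugh}, Hayashi \cite{Hay}, and Bonatti and Crovisier \cite{BC}, which are $C^1$ results. For control systems, the closest result we know is due to Colonius and Kliemann \cite[Chapter 4]{CK}. Under their \emph{inner pair condition}, chains become trajectories when the control range is enlarged. That condition asks, in essence, for local controllability along the trajectories involved. It has been verified for special classes \cite{Gayer} and is otherwise taken as a hypothesis (see, for instance, \cite{CHR}). It fails for (\ref{spiral}) with $\mu=0$, where enlarging the range is of no use.

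Here we prove connecting lemmas that do not assume local controllability. The main one (Theorem \ref{C2}) applies to every smooth control-affine system whose vector fields have no common zero, an assumption much weaker than the LARC. An arbitrarily $C^2$-small perturbation, with the same inputs and the same control range, turns all sufficiently fine chains in a compact set into trajectories. Hence such a system on a closed manifold is a $C^2$-limit of controllable systems if and only if it has no strict barrier (Theorem \ref{closure}).

The same holds in the $C^\infty$ topology if no adjoint vector annihilates all brackets of length at most three along a complete trajectory (Theorem \ref{smooth}). This condition holds for all the systems satisfying the LARC in \cite{DGO}, and for an open dense set of one-input systems on any closed manifold. The perturbation is then explicit. For one input it reads
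$$\dot x=f_0-\kappa\,[f_1,[f_1,f_0]]+\rho\,u f_1,$$
where $\rho>1$ is arbitrary and $\kappa>0$ is small. Under the LARC with brackets of any length, we obtain a $C^\infty$ connecting lemma at the cost of a fixed enlargement of the control range. We do not know whether this cost can always be avoided.

The proofs take place in a free nilpotent group, where we construct an automorphism that moves a whole reachable set into the interior of a slightly larger one. Several ingredients are borrowed. Averaging over input symmetries in free nilpotent groups is Sussmann's device \cite{Su87}. The use of oscillating controls to create new directions is classical \cite{SL}; see \cite{Ag,BP} for recent work with unrestricted controls. Cancelling a double bracket by modifying a vector field is familiar from splitting methods \cite{TI}, whose relation with control theory is studied in \cite{BBM}. The main difficulty in our setting is that one modification must serve all measurable controls at once, while the control range grows arbitrarily little.

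Section 2 fixes the notation and relates chains to barriers. Section 3 constructs the automorphisms. Section 4 transfers them to manifolds and proves the $C^\infty$ connecting lemma. Section 5 removes the rank condition by adding oscillating terms to the vector fields. Section 6 draws the consequences for closed manifolds and for linear systems on Lie groups.

\section{Preliminaries}

This section collects the notions we need about control systems, barriers and free nilpotent groups.

\subsection{Control-affine systems, control sets and chains}

Let $M$ be a connected smooth manifold of dimension $n\geq1$, embedded as a closed subset of some $\R^q$. Let $\Omega\subset\R^m$, $m\geq1$, be compact and convex, with $0\in\inner\Omega$. We consider
\begin{equation}\tag{$\Sigma$}
\dot x=f_u(x):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad u\in\Omega,
\end{equation}
with $C^\infty$ vector fields and measurable controls. We identify $\Sigma$ with $f=(f_0,\dots,f_m)$, and $C^r$-convergence is understood on compact sets. The solutions are denoted by $\phi(s,x,u)$, and $\OC^+(x)$ is the set of points reachable from $x$ in positive time. The system is \emph{controllable} if $\OC^+(x)=M$ for all $x$. A \emph{control set} is a set $D$ that is maximal with the following property: every $x\in D$ has a forward trajectory in $D$ and satisfies $D\subset\overline{\OC^+(x)}$.

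For $\rho>1$ we have $\Omega\subset\inner(\rho\Omega)$. Moreover,
\begin{equation}\label{rescale}
\begin{gathered}
\text{$(f_0,f_1,\dots,f_m)$ with range $\rho\Omega$ has the same trajectories as}\\
\text{$(f_0,\rho f_1,\dots,\rho f_m)$ with range $\Omega$.}
\end{gathered}
\end{equation}

An \emph{$(\varepsilon,T)$-chain} from $x_0$ to $x_l$, $l\geq1$, consists of points $x_j$, controls $u_j$ and times $T_j\geq T$ with
$$|\phi(T_j,x_j,u_j)-x_{j+1}|<\varepsilon,\qquad 0\leq j<l.$$
It is a chain \emph{in $K$} if these $l$ trajectories lie in $K$. We write $x\rightsquigarrow y$ if there are $(\varepsilon,T)$-chains from $x$ to $y$ for all $\varepsilon,T>0$. The system is \emph{chain controllable} if $x\rightsquigarrow y$ for all $x,y$. For compact $M$, the \emph{chain control sets} are the classes of the relation $x\rightsquigarrow y\rightsquigarrow x$ (see \cite{CK,CSV}).

\begin{definition}\label{absorb}
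Let $K\subset M$ be compact. A system $\widetilde\Sigma$ on $M$ \emph{absorbs the chains of $\Sigma$ in $K$} if there are $\varepsilon,T>0$ with the following property. Whenever $S\geq T$ and $\phi([0,S],x,u)\subset K$, every point of $M$ at distance less than $\varepsilon$ from $\phi(S,x,u)$ is reachable from $x$ by $\widetilde\Sigma$.
\end{definition}

In this case the points of every $(\varepsilon,T)$-chain of $\Sigma$ in $K$ are visited, in order, by a trajectory of $\widetilde\Sigma$. By subdivision, it is enough to check the property for $S\in[T,2T]$.

Let $\LC_k(x)\subset T_xM$ be spanned by the values of the brackets of $f_0,\dots,f_m$ of length at most $k$, the fields themselves included. An \emph{adjoint vector} along a trajectory is a covector $p(t)\in T^*_{x(t)}M$ transported by the linearized flow. In coordinates, $\dot p=-p\,Df_{u(t)}(x(t))$.

\begin{definition}
The system satisfies \emph{condition $(H_k)$ on $K$} if no trajectory $x:\R\to K$ has a nonzero adjoint vector that annihilates $\LC_k(x(t))$ for all $t\in\R$.
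\end{definition}

If the LARC holds on the compact set $K$, then $\LC_k=TM$ on $K$ for some $k$, and $(H_k)$ follows.

The next lemma is how we pass from approximate to exact reachability.

\begin{lemma}\label{brouwer}
Let $K\subset M$ be compact and $r>0$. The following holds for all small $b>0$ and all $z\in K$. If $\Psi:\{\eta\in T_zM:|\eta|\leq r\}\to M$ is continuous and $|\Psi(\eta)-z-b\eta|\leq br/2$, then the image of $\Psi$ contains every $y\in M$ with $|y-z|\leq br/2$.
\end{lemma}

\begin{proof}
The orthogonal projection $\pi$ onto $T_zM$ is injective on the points of $M$ in a ball around $z$, whose radius is uniform on $K$. The map $\eta\mapsto\eta+b^{-1}\pi(y-\Psi(\eta))$ sends the ball $|\eta|\leq r$ into itself. At a fixed point, $\pi(y)=\pi(\Psi(\eta))$, and so $y=\Psi(\eta)$.
\end{proof}

Throughout, $E_j(x)$ denotes the orthogonal projection onto $T_xM$ of the $j$-th basis vector of $\R^q$. Thus $\sum_j\eta^jE_j(x)=\eta$ for $\eta\in T_xM$.

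\subsection{Strict barriers}

A \emph{strict barrier} for $\Sigma$ is a smooth function $h:M\to\R$, with nonempty zero set, such that
$$h(x)=0\quad\Longrightarrow\quad dh_x(f_u(x))>0\ \text{ for all }u\in\Omega.$$
Then $\{h>0\}$ is a nonempty, proper, forward invariant set. On a closed manifold, $h$ remains a strict barrier for all $C^0$-close systems. The following fact belongs to Conley theory (compare \cite{BS}). We include a short proof.

\begin{lemma}\label{barrier}
If $M$ is closed and $\Sigma$ is not chain controllable, then $\Sigma$ has a strict barrier.
\end{lemma}

\begin{proof}
Suppose that no $(\varepsilon,T)$-chain goes from $x$ to $y$. Call a Lipschitz curve $z$ in $M$ a $\delta$-solution if $\operatorname{ess\,sup}|\dot z-f_u(z)|<\delta$ for some control $u$. Let $A$ be the set of endpoints of the $\delta$-solutions that start at $x$ and last at least $T$. It is nonempty, open, and forward invariant under $\delta$-solutions. By Gronwall's inequality, for small $\delta$ every such solution can be cut into an $(\varepsilon/2,T)$-chain. Hence $A$ misses a neighborhood of $y$.

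Let $F_a$ be the time-one map of $\sum_ja_jE_j$. For small $|a|$, it sends $\delta/2$-solutions to $\delta$-solutions, and $a\mapsto F_a(z)$ is a submersion. Take a smooth probability density $\chi$ on $\R^q$ supported close to $0$, and set
$$H(z)=\int \mathbf 1_A(F_a(z))\,\chi(a)\,da.$$
This function is smooth and takes the values $0$ and $1$. It does not decrease along $\delta/2$-solutions, so $dH(f_u)\geq\frac{\delta}{2}|dH|$ for all $u\in\Omega$. If $c\in(0,1)$ is a regular value of $H$, then $H-c$ is a strict barrier.
\end{proof}

\subsection{Free nilpotent groups and signatures}

Let $V=\R^{m+1}$, with orthonormal basis $e_0,\dots,e_m$. We regard $\Omega$ as a subset of the span of $e_1,\dots,e_m$. Let $\mathcal T_k$ be the tensor algebra of $V$ truncated after degree $k$, with the words as an orthonormal basis. It contains the free nilpotent Lie algebra $\fg_k=L_1\oplus\dots\oplus L_k$, where $L_1=V$, and the group $G_k=\exp\fg_k$. The dilation $\delta_\tau$ multiplies the elements of degree $d$ by $\tau^d$.

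The \emph{signature} of a Lipschitz path $\gamma:[0,a]\to V$ with $\gamma(0)=0$ is
$$\Sig\gamma=g(a)\in G_k,\qquad\text{where }\ \dot g=g\dot\gamma,\quad g(0)=1.$$
Its coefficients are the iterated integrals of $\gamma$. Concatenation of paths corresponds to multiplication, and $\Sig(\tau\gamma)=\delta_\tau\Sig\gamma$. On paths with a common Lipschitz bound, the signature is continuous for the uniform norm. A polygon with edges $v_1,\dots,v_l$ has signature $\rme^{v_1}\cdots\rme^{v_l}$. Reversing the order of the edges multiplies the $L_d$-component of the logarithm by $(-1)^{d-1}$.

A control $u$ defines the path $\gamma_u(s)=\int_0^s(e_0+u)$. We denote by $\RC_a$ the set of signatures of all these paths on $[0,a]$. It is compact, and $\RC_a=\delta_a\RC_1$. For $\rho\geq1$, consider the open cone
$$W_\rho=\{s(e_0+u):s>0,\ u\in\inner(\rho\Omega)\}.$$
Let $\SC_\rho$ be the semigroup generated by $\exp W_\rho$, and let $U_\rho$ be its interior. Both are invariant under dilations, and $\RC_a\subset\overline{\SC_\rho}$. Also,
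\begin{equation}\label{ideal}
\overline{\SC_\rho}\,U_\rho\subset U_\rho\qquad\text{and}\qquad U_\rho\,\overline{\SC_\rho}\subset U_\rho.
\end{equation}
Indeed, if $g\in\overline{\SC_\rho}$ and $h\in U_\rho$, the neighborhood $ghU_\rho^{-1}$ of $g$ meets $\SC_\rho$, and so $gh\in\SC_\rho U_\rho\subset U_\rho$. The second inclusion is symmetric.

We use Krener's theorem \cite{Kr} in the following form. Let $W\subset V$ be a nonempty open cone. Then every neighborhood of $1\in G_k$ contains a nonempty open set $Q$ that is the diffeomorphic image of a bounded open subset of $(0,\infty)^{l}$, $l=\dim G_k$, under a map
$$(t_1,\dots,t_l)\mapsto\rme^{t_1v_1}\cdots\rme^{t_lv_l},\qquad v_j\in W.$$
We call $Q$ a \emph{$W$-cell}.

\begin{lemma}\label{cell}
Let $W$ be an open dense subcone of $W_\rho$ and let $h\in U_\rho$. There are a polygon $\gamma^0$ with edges in $W$ and a $W$-cell $Q$ such that $h\in\Sig(\gamma^0)\,Q$. In particular, each $h'$ near $h$ is the signature of a polygon with edges in $W$ that depend continuously on $h'$.
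\end{lemma}

\begin{proof}
Choose $Q$ so close to $1$ that $hQ^{-1}\subset U_\rho$. This open set meets the semigroup generated by $\exp W$, which is dense in $\SC_\rho$.
\end{proof}

\section{Corrections of the free nilpotent system}

The set $\RC_1$ need not lie in $U_\rho$, however large $\rho$ is. For instance, the coefficient of $e_1e_1e_0$ is nonnegative on $\SC_\rho$ and vanishes at $\rme^{e_0}$. In this section we move $\RC_1$ into $U_\rho$ by an automorphism.

Any choice of elements $\sigma(e_i)\in e_i+L_2\oplus\dots\oplus L_k$ extends uniquely to an automorphism $\sigma$ of $\mathcal T_k$. It preserves $\fg_k$ and $G_k$, and its inverse is of the same type.

\begin{definition}
Such an automorphism is a \emph{correction of order $k$ and ratio $\rho$} if $\sigma(\RC_1)\subset U_\rho$.
\end{definition}

\subsection{Corrections of arbitrary order}

For a large ratio, it is enough to correct the zero control.

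\begin{proposition}\label{anyorder}
For every $k\geq2$ there are $\rho_k=\rho_k(\Omega)>1$ and a correction of order $k$ and ratio $\rho_k$ that fixes $e_1,\dots,e_m$.
\end{proposition}

\begin{proof}
Let $\nu_\lambda$ be the automorphism that fixes $e_0$ and multiplies $e_1,\dots,e_m$ by $\lambda$. Choose an open cone $W\subset W_1$ that is invariant under $\nu_{-1}$, and a point $g$ in a $W$-cell. Then $g\,\nu_{-1}(g)\in U_1$, and its $L_1$-component is a positive multiple of $e_0$. After a dilation we obtain $g_1\in U_1$ with $L_1$-component $e_0$. Define $\sigma_0(e_0)=\log g_1$ and $\sigma_0(e_i)=e_i$ for $i\geq1$.

As $\rho\to\infty$, the set $\nu_\rho^{-1}\RC_1$ shrinks to $\{\rme^{e_0}\}$. Hence $\sigma_0\nu_\rho^{-1}\RC_1\subset U_1$ for large $\rho$. Since $\nu_\rho U_1=U_\rho$, we can take $\sigma=\nu_\rho\sigma_0\nu_\rho^{-1}$.
\end{proof}

\subsection{Corrections of order three}

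In order three the ratio can be arbitrarily close to one. For $v\in V$, put
$$\Delta v=\sum_{i=1}^m[e_i,[e_i,v]]\in L_3.$$

\begin{proposition}\label{three}
For every $\rho>1$ there is $c>0$ such that $\sigma(v)=v+c\,\Delta v$ defines a correction of order $3$ and ratio $\rho$.
\end{proposition}

\begin{proof}
The subspace $L_3$ is central in $\fg_3$, and $\sigma$ fixes $L_2\oplus L_3$. Hence $\sigma(g)=g\exp(c\,\Delta\bar g)$, where $\bar g$ is the $L_1$-component of $g$. We treat straight paths first and then reduce the general case to them.

\medskip
\noindent{\bf Step 1:} For each $v\in e_0+\Omega$ there is $c_v>0$ with $\exp(v+c_v\Delta v)\in U_\rho$.

Work in the basis $v,e_1,\dots,e_m$. Let $\Gamma$ be the group of signed permutations of $e_1,\dots,e_m$, acting by automorphisms that fix $v$. Choose a $\Gamma$-invariant open cone $W$ with $v\in W\subset W_\rho$. The interior $U$ of the semigroup generated by $\exp W$ is nonempty, is contained in $U_\rho$, and is invariant under $\Gamma$ and under dilations.

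Take $g\in U$ and let $g_1=\prod_{\pi\in\Gamma}\pi(g)\in U$, with the factors in any order. Then $\bar g_1=av$ for some $a>0$. Write $g_1$ as the signature of a polygon with edges in $W$, and let $g_1^*$ be obtained by reversing the order of the edges. The $L_2$-components cancel in the product, so
$$g_2:=g_1g_1^*=\exp(2av+z)\in U,\qquad z\in L_3.$$
Consequently,
$$\prod_{\pi\in\Gamma}\pi(g_2)=\exp\Bigl(2a|\Gamma|\,v+\sum_{\pi\in\Gamma}\pi(z)\Bigr)\in U.$$
An element of $L_3$ that is invariant under the sign changes has even degree in each $e_i$. It is therefore a combination of the brackets $[e_i,[e_i,v]]$, and invariance under permutations makes it a multiple of $\Delta v$. After a dilation, $\exp(v+c_v\Delta v)\in U$ for some $c_v\in\R$.

The coefficient of the word $e_1e_1v$ in this element is $c_v$. In the signature of a path $x_0(s)v+\sum_iw_i(s)e_i$ with velocity in $W$, this coefficient is $\frac12\int w_1^2\,dx_0\geq0$. Since $U$ is open, $c_v>0$.

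\medskip
For $r>0$, call a path $\gamma=\gamma_u$ on $[0,1]$ \emph{straight} if $|\gamma(s)-s\gamma(1)|\leq r$ for all $s$. By Step 1, the continuity of the signature and the compactness of $\Omega$, we can fix $r>0$ and $0<c_-\leq c_+$ so that every straight path $\gamma$ has a number $c_\gamma\in[c_-,c_+]$ with
\begin{equation}\label{straight}
\Sig(\gamma)\exp\bigl(c_\gamma\,\Delta\gamma(1)+z\bigr)\in U_\rho\qquad\text{for all }z\in L_3,\ |z|\leq r.
\end{equation}
The \emph{$N$-pieces} of $\gamma_u$ are the paths
$$\gamma_j(s)=N\bigl(\gamma_u(\tfrac{j-1+s}{N})-\gamma_u(\tfrac{j-1}{N})\bigr),\qquad s\in[0,1],\quad j=1,\dots,N.$$
Each of them is again the path of a control.

\medskip
\noindent{\bf Step 2:} For every $\theta>0$ there is $J$ with the following property. For every control $u$ on $[0,1]$ and every integer $N_0\geq1$, there is $N\in[N_0,JN_0]$ such that at most $\theta N$ of the $N$-pieces are not straight.

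Let $R=\max_\Omega|u|$ and fix an integer $b\geq\max(2,4R/r)$. Let $u^l$ be obtained by averaging $u$ over each of the $N_l=N_0b^l$ equal subintervals of $[0,1]$. The differences $u^{l+1}-u^l$ are orthogonal in $L^2$, and their squared norms add up to at most $R^2$. So, for any integer $l_0\geq1$, some $l<l_0$ satisfies
$$\|u^{l+1}-u^l\|_{L^1}\leq R/\sqrt{l_0}.$$
The $N_l$-piece over an interval $I$ deviates from its chord by at most
$$N_l\int_I|u^{l+1}-u^l|+\frac{2R}{b}.$$
If it is not straight, the integral exceeds $r/(2N_l)$. This happens for at most $2RN_l/(r\sqrt{l_0})$ pieces. Take $l_0$ large and $J=b^{l_0}$.

\medskip
\noindent{\bf Step 3:} The value $c=N_0^{-5/2}$ works for all large $N_0$.

We will choose $\theta\leq1/2$ first and $N_0$ afterwards. Let $g=\Sig\gamma_u\in\RC_1$, and take $N$ as in Step 2. Put $g_j=\Sig\gamma_j$, $v_j=\gamma_j(1)$ and $\lambda=cN^2$. Since $N\bar g=\sum_jv_j$,
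\begin{equation}\label{product}
\delta_N\sigma(g)=g_1\cdots g_N\exp\Bigl(\lambda\sum_{j=1}^N\Delta v_j\Bigr).
\end{equation}
Our choice of $c$ gives
$$\lambda\leq J^2N_0^{-1/2}\qquad\text{and}\qquad\lambda N\geq N_0^{1/2}.$$
For the straight pieces, put
$$y_j=(c_{\gamma_j}\Delta v_j,1)\in L_3\times\R,\qquad t_j=\lambda/c_{\gamma_j}.$$
If $N_0$ is large, then $t_j\in[0,1]$. Consider the polytope of all $t'$ with $0\leq t'_j\leq1$ and $\sum t'_jy_j=\sum t_jy_j$. An extreme point has at most $\dim L_3+1$ coordinates different from $0$ and $1$. Rounding them, we find a set $I$ of straight pieces such that
$$\Bigl|\sum_{j\in I}y_j-\sum t_jy_j\Bigr|\leq C.$$
Here and below $C$ is independent of $u$, $\theta$ and $N_0$. It follows that
$$\#I\geq\frac{\lambda N}{2c_+}-C,$$
and that the vector
$$z=\lambda\sum_{j=1}^N\Delta v_j-\sum_{j\in I}c_{\gamma_j}\Delta v_j\qquad\text{satisfies}\qquad|z|\leq C+C\theta\lambda N.$$
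Choose $\theta$ with $C\theta\leq r/(4c_+)$. For large $N_0$, the set $I$ is then nonempty and $|z|\leq r\,\#I$.

Now distribute the central factor in (\ref{product}), multiplying each $g_j$ with $j\in I$ by $\exp(c_{\gamma_j}\Delta v_j+z/\#I)$. By (\ref{straight}), these factors lie in $U_\rho$. The remaining ones lie in $\overline{\SC_\rho}$. By (\ref{ideal}), $\delta_N\sigma(g)\in U_\rho$, and so $\sigma(g)\in U_\rho$.
\end{proof}

\section{The connecting lemma under a rank condition}

In this section we turn a correction into a perturbation of $\Sigma$ by Lie brackets. Fix a correction $\sigma$ of order $k\geq2$ and ratio $\rho>1$, and a compact set $K\subset M$.

\subsection{The corrected system}

Regard vector fields as differential operators. Set $f(e_{i_1}\cdots e_{i_l})=f_{i_1}\cdots f_{i_l}$ for $l\leq k$, and extend linearly to $\mathcal T_k$. For $\zeta\in\fg_k$, the operator $f(\zeta)$ is a vector field, and the values $f(\zeta)(x)$ form $\LC_k(x)$. The \emph{corrected system} is
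\begin{equation}\label{corrected}
f^\tau_i=\tau^{-1}f(\delta_\tau\sigma^{-1}e_i),\qquad i=0,\dots,m,\quad 0<\tau\leq1.
\end{equation}
The difference $f_i^\tau-f_i$ is a polynomial in $\tau$ without constant term, whose coefficients are combinations of brackets of length at least two. In particular, $f^\tau\to f$ in $C^\infty$.

For a system $f'$ and a path $\gamma=\sum_i\gamma^ie_i$, let $\Phi^{f'}_\tau(x,\gamma)$ be the endpoint of the solution of
$$\dot y=\tau\sum_{i=0}^m\dot\gamma^i\,f'_i(y),\qquad y(0)=x.$$
If $\dot\gamma\in W_\rho$, a change of time shows that this point is reachable from $x$ by $f'$ with range $\rho\Omega$. The time needed is the final value of $\tau\gamma^0$. A trajectory of $\Sigma$ of duration $a\tau$ ends at $\Phi^f_\tau(x,\gamma_u)$, where $u$ is its control rescaled to $[0,a]$.

Since $\sigma(\RC_1)$ is compact and $U_\rho$ is open, there is $a_0\in(1,2]$ such that the compact set
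$$\RC=\bigcup_{1\leq a\leq a_0}\RC_a\qquad\text{satisfies}\qquad\sigma(\RC)\subset U_\rho.$$

\begin{lemma}\label{window}
The following statements hold.
\begin{enumerate}
\item There is $r>0$ such that, for each $g\in\RC$, the elements $\sigma(g\,\rme^\xi)$ with $\xi\in\fg_k$, $|\xi|\leq r$, are the signatures of polygons with edges in $W_\rho$ that depend continuously on $\xi$. Their lengths are bounded independently of $g$ and $\xi$.
\item Let $u$ be a control on $[0,a]$, $a\leq a_0$, and let $\zeta\in\fg_k$, $|\zeta|\leq r$. If
$$\Sig\gamma=\sigma\bigl(\Sig(\gamma_u)\exp(\tau^k\delta_\tau^{-1}\zeta)\bigr),$$
then
$$\Phi^{f^\tau}_\tau(x,\gamma)=\Phi^f_\tau(x,\gamma_u)+\tau^kf(\zeta)(x)+O(\tau^{k+1}).$$
The error is uniform in $u$ and $\zeta$, for $x$ in a compact set and $\gamma$ of bounded length.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Cover $\sigma(\RC)$ by finitely many of the neighborhoods given by Lemma \ref{cell}, and use a Lebesgue number of this cover.

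2. Let $\iota:M\to\R^q$ be the inclusion. Iterating the fundamental theorem of calculus gives the Chen--Fliess expansion
\begin{equation}\label{chen}
\Phi^{f'}_\tau(x,\gamma)=\bigl(f'(\delta_\tau\Sig\gamma)\,\iota\bigr)(x)+O(\tau^{k+1}),
\end{equation}
uniformly for $f'$ bounded in $C^k$ near $x$. By (\ref{corrected}), every word $w$ of length at most $k$ satisfies
$$f^\tau(\delta_\tau w)=f(\delta_\tau\sigma^{-1}w)+O(\tau^{k+1}),$$
because only the terms of degree greater than $k$ are lost in the truncation. Moreover,
$$\delta_\tau\sigma^{-1}\Sig\gamma=(\delta_\tau\Sig\gamma_u)\exp(\tau^k\zeta)=\delta_\tau\Sig\gamma_u+\tau^k\zeta+O(\tau^{k+1}).$$
The claim follows by applying (\ref{chen}) to $(f^\tau,\gamma)$ and to $(f,\gamma_u)$.
\end{proof}

Note that $|\tau^k\delta_\tau^{-1}\zeta|\leq|\zeta|$, so part 1 supplies the paths required in part 2.

\subsection{Absorption of chains}

Over a time of order $\tau$, the corrected system can thus follow any trajectory of $\Sigma$ and add a displacement of order $\tau^k$ in any direction of $\LC_k$. We now add up these displacements.

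\begin{proposition}\label{rank}
If $\Sigma$ satisfies $(H_k)$ on $K$, then for all small $\tau>0$ the system $f^\tau$ with range $\rho\Omega$ absorbs the chains of $\Sigma$ in $K$.
\end{proposition}

\begin{proof}
Extend the fields smoothly to $\R^q$. For a trajectory $x:[0,S]\to K$, let $P(t)$ be the linearized flow from time $t$ to time $S$. Define
$$B(t):\fg_k\to T_{x(S)}M,\quad B(t)\zeta=P(t)f(\zeta)(x(t)),\qquad\mathcal G=\int_0^SB(t)B(t)^*\,dt.$$
The operator $\mathcal G$ is singular exactly when a nonzero adjoint vector annihilates $\LC_k$ along the trajectory.

The controls form a weak$^*$ compact set, on which the trajectories and their linearized flows depend continuously. Suppose that $\mathcal G$ were singular for arbitrarily long trajectories. Center them at time $0$, normalize the adjoint vectors there, and pass to a limit. This contradicts $(H_k)$. Hence there is $T$ such that $\mathcal G$ is invertible whenever $S\geq T$. By compactness, $\mathcal G^{-1}$ is uniformly bounded for $S\in[T,2T]$.

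Fix such a trajectory. There is a uniform $r'>0$ such that, for $\eta\in T_{x(S)}M$ with $|\eta|\leq r'$, the function $\zeta(t)=B(t)^*\mathcal G^{-1}\eta$ satisfies
$$|\zeta(t)|\leq r,\qquad\int_0^SB(t)\zeta(t)\,dt=\eta.$$
Both $B$ and $\zeta$ are uniformly Lipschitz in $t$.

Put $N=\lfloor S/\tau\rfloor$ and $t_j=jS/N$. The intervals $[t_j,t_{j+1}]$ have length $a\tau$ with $a=1+O(\tau)$, and $a\in[1,a_0]$ for small $\tau$. Let $F_j$ be the flow of $\Sigma$ over the $j$-th interval, with the given control. Starting from $y_0=x(0)$, apply Lemma \ref{window} on each interval with the vector $\zeta(t_j)$. We obtain a trajectory of $f^\tau$ through points $y_j$ that depend continuously on $\eta$ and satisfy
$$y_{j+1}=F_j(y_j)+\tau^kf(\zeta(t_j))(y_j)+O(\tau^{k+1}).$$
Let $d_j=y_j-x(t_j)$. While $y_j$ remains in a fixed compact neighborhood of $K$, we have $|d_{j+1}|\leq(1+C\tau)|d_j|+C\tau^k$. By induction, it does remain there, and $d_j=O(\tau^{k-1})$. Since $D^2F_j=O(\tau)$ and $2k-1\geq k+1$,
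$$d_{j+1}=DF_j(x(t_j))\,d_j+\tau^kf(\zeta(t_j))(x(t_j))+O(\tau^{k+1}).$$
Solving this recursion, and recognizing a Riemann sum, gives
$$d_N=\tau^k\sum_{j=0}^{N-1}B(t_j)\zeta(t_j)+O(\tau^k)=\tau^{k-1}\eta+O(\tau^k).$$
Lemma \ref{brouwer}, with $b=\tau^{k-1}$, now gives the property in Definition \ref{absorb} with $\varepsilon=r'\tau^{k-1}/2$.
\end{proof}

\begin{remark}\label{sametime}
Suppose that $f_1,\dots,f_m$ and the brackets of lengths $2,\dots,k$ span $TM$ on $K$. Then any $T>0$ can be used, and $\zeta$ can be restricted to the hyperplane of $\fg_k$ with zero $e_0$-component. Each polygon then takes exactly the time $a\tau$. So the points near $x(S)$ are reached in time exactly $S$.
\end{remark}

Combining this with the corrections of Section 3 gives the smooth connecting lemma. We write $\Delta f_j=\sum_{i=1}^m[f_i,[f_i,f_j]]$.

\begin{theorem}\label{smooth}
Let $K\subset M$ be compact.
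\begin{enumerate}
\item Suppose that $\Sigma$ satisfies $(H_3)$ on $K$. For every $\rho>1$ and all sufficiently small $\kappa>0$, the system
$$\dot x=f_0-\kappa\,\Delta f_0+\rho\sum_{i=1}^mu_i\,(f_i-\kappa\,\Delta f_i),\qquad u\in\Omega,$$
absorbs the chains of $\Sigma$ in $K$. In particular, $\Sigma$ is a $C^\infty$-limit of systems with range $\Omega$ that do so.
\item Suppose that $\Sigma$ satisfies $(H_k)$ on $K$, $k\geq2$. There are Lie polynomials $P_d\in L_d$, depending only on $k$ and $\Omega$, such that for all small $\tau>0$ the system
$$\dot x=f_0+\sum_{d=2}^k\tau^{d-1}f(P_d)+\sum_{i=1}^mu_if_i,\qquad u\in\rho_k\Omega,$$
absorbs the chains of $\Sigma$ in $K$. If the LARC holds on $K$, this applies for some $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the correction of Proposition \ref{three}, we have $\sigma^{-1}e_i=e_i-c\,\Delta e_i$, and so $f_i^\tau=f_i-c\tau^2\Delta f_i$. Part 1 follows from Proposition \ref{rank} and (\ref{rescale}). Part 2 follows from Propositions \ref{anyorder} and \ref{rank}, with $\sigma^{-1}e_0=e_0+\sum_dP_d$.
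\end{proof}

\begin{remark}
These perturbations lie in the Lie algebra generated by the system. So the perturbed system is analytic, polynomial, bilinear, Hamiltonian or invariant whenever the original one is.
\end{remark}

\section{The connecting lemma without a rank condition}

In this section the brackets may fail to span the tangent space. We create the missing directions by adding to $f^\tau$ terms that oscillate in space. The correction leaves enough room to choose paths with a prescribed signature that resonate with one group of these terms and average out the others.

Keep $\sigma$, $k$, $\rho$ and $\RC$ as in Section 4, and assume that $f_0,\dots,f_m$ have no common zero in $K$.

\subsection{Resonant paths with prescribed signature}

For $\alpha=1,\dots,q$ and $x\in M$, let $\ell_{\alpha,x}\in V^*$ send $e_i$ to the $\alpha$-th coordinate of $f_i(x)\in\R^q$. The open sets $\{x:\ell_{\alpha,x}\neq0\}$ cover $K$. Choose smooth functions $\psi_\alpha:M\to[0,1]$, compactly supported in these sets, such that at each point of $K$ at least one of them equals $1$. Fix distinct positive integers $n_{ij}$, for $0\leq i\leq m$ and $1\leq j\leq q$.

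For a frequency $\omega\geq1$, a point $x\in K$, a phase $\vartheta\in\R^q$ and a path $\gamma$, define
\begin{equation}\label{J}
\mathcal J(x,\vartheta,\gamma)=\sum_{\alpha,i,j}\psi_\alpha(x)E_j(x)\int\cos\Bigl(\omega^\alpha n_{ij}\bigl(\vartheta_\alpha+\ell_{\alpha,x}(\gamma(s))\bigr)\Bigr)\,\dot\gamma^i(s)\,ds.
\end{equation}
Here $\omega^\alpha$ is a power, so different values of $\alpha$ have widely separated frequencies.

\begin{lemma}\label{resonant}
There are $r',C>0$ such that the following holds for all large $\omega$, and for all $x\in K$, $\vartheta\in\R^q$ and $g\in\RC$. There is a family of paths $\gamma_\eta$, indexed by the vectors $\eta\in T_xM$ with $|\eta|\leq r'$, with velocities in $W_\rho$ and lengths at most $C$, such that
$$\Sig\gamma_\eta=\sigma(g),\qquad|\mathcal J(x,\vartheta,\gamma_\eta)-\eta|\leq C/\omega.$$
The velocity $\dot\gamma_\eta$ depends continuously on $\eta$ in $L^1$.
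\end{lemma}

\begin{proof}
By compactness, it is enough to treat all $(x,g)$ in a neighborhood of a given $(x_0,g_0)$. Call $\alpha$ \emph{active} if $x_0\in\operatorname{supp}\psi_\alpha$. Near $x_0$, only active indices contribute to (\ref{J}). The cone
$$W=\{v\in W_\rho:\ell_{\alpha,x_0}(v)\neq0\text{ for all active }\alpha\}$$
is open and dense in $W_\rho$. Lemma \ref{cell} gives a polygon with edges in $W$, which we denote here by $\bar\gamma$, and a $W$-cell $Q$ such that $\sigma(g_0)\in\Sig(\bar\gamma)\,Q$. Only finitely many vectors occur as edges of $\bar\gamma$ or as generators of $Q$. For some $c>0$, all $x$ near $x_0$ and all active $\alpha$, we have $|\ell_{\alpha,x}|\geq c$ on each of these vectors.

\medskip
\noindent{\bf Step 1:} Construction of the paths.

Let $s\mapsto sv$, $s\in[0,1]$, be the first edge of $\bar\gamma$. Choose $\beta$ with $\psi_\beta(x)=1$. Since $\dim V\geq2$, there is a unit vector $b=\sum_ib_ie_i$ in $\ker\ell_{\beta,x}$. Put
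$$C_{ij}(s)=\cos\Bigl(\omega^\beta n_{ij}\bigl(\vartheta_\beta+s\,\ell_{\beta,x}(v)\bigr)\Bigr),\qquad w(s)=2\sum_{i,j}b_i\,\eta^j\int_0^sC_{ij},$$
and replace the first edge by $s\mapsto sv+w(s)b$. We have
$$w=O(\omega^{-\beta}),\qquad\dot w=O(|\eta|),\qquad\ddot w=O(\omega^\beta).$$
If $r'$ is small, the new velocity lies in $W_\rho$, and $|\ell_{\alpha,x}|\geq c/2$ on it for all active $\alpha$.

Let $h$ be the signature of the modified polygon. As $\omega\to\infty$, it tends to $\Sig\bar\gamma$, uniformly in $x$, $\vartheta$ and $\eta$. Hence $h^{-1}\sigma(g)\in Q$ for large $\omega$ and $g$ near $g_0$. Append the polygon of the cell $Q$ that has this signature. The result is a path $\gamma_\eta$ with signature $\sigma(g)$, bounded length, and continuous dependence on $\eta$.

\medskip
\noindent{\bf Step 2:} Evaluation of $\mathcal J$.

On each straight edge the active phases are affine, with speed bounded below. These edges therefore contribute $O(1/\omega)$. On the modified edge there are three cases.

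If $\alpha>\beta$, write the integral as $\int\cos(\omega^\alpha n_{ij}\varphi)\,(\dot\gamma^i/\dot\varphi)\,d\varphi$, where $\varphi=\vartheta_\alpha+\ell_{\alpha,x}(\gamma)$ and $|\dot\varphi|\geq c/2$. The quotient is bounded and has derivative $O(\omega^\beta)$. Integration by parts gives $O(\omega^{\beta-\alpha})$.

If $\alpha<\beta$, deleting $w$ from the argument of the cosine costs $O(\omega^{\alpha-\beta})$. The resulting cosine has integral $O(\omega^{-\alpha})$. Its integral against $\dot w$ is $O(\omega^{\alpha-\beta})$, again by parts.

If $\alpha=\beta$, the cosine is exactly $C_{ij}$, because $\ell_{\beta,x}(b)=0$. Up to $O(\omega^{-\beta})$, the functions $C_{ij}$ have mean zero, are mutually orthogonal, and have mean square $1/2$. Hence
$$\int_0^1C_{ij}\,(v^i+b_i\dot w)\,ds=b_i^2\,\eta^j+O(\omega^{-\beta}).$$

Adding up, $\mathcal J=\sum_{i,j}b_i^2\eta^jE_j(x)+O(1/\omega)=\eta+O(1/\omega)$.
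\end{proof}

\subsection{Absorption of chains}

We can now prove the main theorem.

\begin{theorem}\label{C2}
Let $K\subset M$ be compact, and suppose that $f_0,\dots,f_m$ have no common zero in $K$.
\begin{enumerate}
\item $\Sigma$ is a $C^2$-limit of smooth systems, with the same number of inputs and the same range $\Omega$, that absorb the chains of $\Sigma$ in $K$.
\item For every $k\geq2$, the tuple $f$ is a $C^{k-1}$-limit of smooth tuples that, with range $\rho_k\Omega$, absorb the chains of $\Sigma$ in $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ be any correction of order $k$ and ratio $\rho$. Fix $\omega$ so large that Lemma \ref{resonant} applies and $C/\omega\leq r'/4$. With $x_\alpha$ denoting the coordinates of $x\in\R^q$, define
$$R^\tau_i(x)=\sum_{\alpha,j}\psi_\alpha(x)\cos\Bigl(\frac{\omega^\alpha n_{ij}\,x_\alpha}{\tau}\Bigr)E_j(x),\qquad\tilde f_i=f^\tau_i+\tau^{k-1/2}R^\tau_i.$$
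The added term is $O(\tau^{1/2})$ in $C^{k-1}$. Hence $\tilde f\to f$ in $C^{k-1}$ as $\tau\to0$.

Consider a trajectory of $\Sigma$ in $K$ of duration $a\tau$, with $a\in[1,a_0]$. Let it go from $x$ to $z=\Phi^f_\tau(x,\gamma_u)$. Apply Lemma \ref{resonant} with $g=\Sig\gamma_u$ and $\vartheta=x/\tau$. Let $y$ and $\tilde y$ be the solutions from $x$, driven by $\tau\gamma_\eta$, of $f^\tau$ and $\tilde f$, respectively.

The fields $R_i^\tau$ are uniformly bounded and the $f_i^\tau$ are uniformly Lipschitz near $K$. Gronwall's inequality therefore gives $\tilde y-y=O(\tau^{k+1/2})$. Subtracting the two integral equations, we find that the endpoints differ by
$$\tau^{k+1/2}\sum_i\int R_i^\tau(\tilde y(s))\,\dot\gamma^i_\eta(s)\,ds+O(\tau^{k+3/2}).$$
Since $\tilde f_i-f_i=O(\tau)$ and $\tilde y-x=O(\tau)$, we also have
$$\tilde y_\alpha(s)/\tau=\vartheta_\alpha+\ell_{\alpha,x}(\gamma_\eta(s))+O(\tau).$$
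So the sum of integrals equals $\mathcal J(x,\vartheta,\gamma_\eta)+O(\tau)$. By Lemma \ref{window} with $\zeta=0$, the endpoint of $y$ is $z+O(\tau^{k+1})$. Altogether,
$$\bigl|\Phi^{\tilde f}_\tau(x,\gamma_\eta)-z-\tau^{k+1/2}\eta\bigr|\leq\tau^{k+1/2}\Bigl(\frac{r'}{4}+O(\tau^{1/2})\Bigr),$$
uniformly over all such trajectories.

The orthogonal projection from $T_zM$ to $T_xM$ moves unit vectors by $O(\tau)$, so we may index the family by $\eta\in T_zM$ instead. By Lemma \ref{brouwer}, for small $\tau$ every point within $\varepsilon=r'\tau^{k+1/2}/2$ of $z$ is reachable from $x$ by $\tilde f$ with range $\rho\Omega$.

For small $\tau$, any duration $S\geq1$ can be divided into intervals with lengths in $[\tau,a_0\tau]$. On all of them but the last, steer exactly to the endpoint of the given trajectory. This shows that $\tilde f$, with range $\rho\Omega$, absorbs the chains of $\Sigma$ in $K$.

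Part 2 follows from Proposition \ref{anyorder}. For part 1, use Proposition \ref{three} and (\ref{rescale}), choosing first $\rho$ close to $1$ and then $\tau$ small.
\end{proof}

\begin{remark}
The order of the correction is the only reason for the exponent $2$ in part 1. Corrections of order $k$ with ratios arbitrarily close to $1$ would give $C^{k-1}$. We have constructed them only for $k=3$, and we do not claim that they exist for all $k$. Whether part 1 always holds in the $C^\infty$ topology is left open.
\end{remark}

\section{Limits of controllable systems}

In this section we answer the question of the introduction on closed manifolds, and then return to Lie groups.

\subsection{Closed manifolds}

All systems in this subsection have the same $m$ and the same $\Omega$.

\begin{theorem}\label{closure}
Let $M$ be closed, and suppose that $f_0,\dots,f_m$ have no common zero. The following conditions are equivalent:
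\begin{enumerate}
\item $\Sigma$ is a $C^2$-limit of controllable systems;
\item $\Sigma$ has no strict barrier;
\item $\Sigma$ is chain controllable.
\end{enumerate}
Moreover, whether or not they hold, there are systems $\Sigma_j\to\Sigma$ in $C^2$ with the following property. Every chain control set $E$ of $\Sigma$ lies in the interior of a control set $D_j$ of $\Sigma_j$, and $\overline{D_j}\to E$ in the Hausdorff metric.

If $\Sigma$ satisfies $(H_3)$ on $M$, both statements hold with $C^\infty$ in place of $C^2$.
\end{theorem}

\begin{proof}
A strict barrier persists under perturbation and prevents controllability, so 1 implies 2. By Lemma \ref{barrier}, 2 implies 3. Let $\Sigma_j\to\Sigma$ absorb the chains of $\Sigma$ in $M$, as provided by Theorem \ref{C2} or, under $(H_3)$, by Theorem \ref{smooth}. If $\Sigma$ is chain controllable, then each $\Sigma_j$ is controllable. So 3 implies 1.

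Now fix $x\in E$, and let $\varepsilon_j,T_j$ be the constants of Definition \ref{absorb} for $\Sigma_j$. The points joined to $x$ in both directions by $(\varepsilon_j,T_j)$-chains of $\Sigma$ form an open set containing $E$. Each of them lies on a periodic trajectory of $\Sigma_j$ through $x$. Hence they all lie in one control set $D_j$.

Suppose that $y_j\in D_j$ and that $y_j\to y$ along a subsequence. There are trajectories of $\Sigma_j$ from $x$ to points arbitrarily close to $y_j$, and from $y_j$ to $x$. By inserting periodic trajectories through $x$, we can make them as long as we wish. Given $\varepsilon$ and $T$, cut them into pieces with durations in $[T,2T]$. For large $j$, this yields $(\varepsilon,T)$-chains of $\Sigma$ from $x$ to $y$ and from $y$ to $x$. Thus $y\in E$, which proves the convergence.
\end{proof}

The theorem does not assume that $\Sigma$ is generic, and it applies to systems at a bifurcation. Still, it is useful to know that the hypothesis of its $C^\infty$ version is mild.

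\begin{proposition}
Let $M$ be closed and $2m\leq n+1$, which includes one input in every dimension. Then $(H_3)$ holds on $M$ for an open dense set of systems in the $C^\infty$ topology.
\end{proposition}

\begin{proof}
Openness follows from weak$^*$ compactness, as in the proof of Proposition \ref{rank}. For $n=1$, it suffices that the fields have no common zero. So let $n\geq2$, in which case $m<n$. Consider a trajectory with a nonzero adjoint vector $p$ that annihilates $\LC_3$. We show that none exists for a generic system.

For nonconstant trajectories we use \cite[Theorem 2.6 and Corollary 2.7]{CJT}; the one-input case goes back to \cite{BK}. These results give an open dense set of systems with the following properties. If $m\geq2$, no nonconstant trajectory has a nonzero adjoint vector annihilating all the $f_i$ and $[f_i,f_j]$ with $i,j\geq1$. If $m=1$, a nonzero adjoint vector annihilating $f_1$ along a nonconstant trajectory is unique up to a scalar, and it does not annihilate $[f_1,[f_1,f_0]]$ identically. In both cases $p$ cannot exist.

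Now let the trajectory be a point $x$. The condition $\operatorname{rank}(f_0,\dots,f_m)\leq m-1$ has codimension $2(n-m+1)>n$, so generically it holds nowhere. Then $f_1(x),\dots,f_m(x)$ are independent, and the control is the unique constant $u$ with $f_u(x)=0$. The common kernel of the covectors $p(t)$ is a proper subspace $H\subset T_xM$. It is invariant under $A=Df_u(x)$, and it contains $f_1(x),\dots,f_m(x)$ and $w=[f_1,[f_1,f_0]](x)$.

We count conditions on the $2$-jet of $f$. The existence of $u$ imposes $n-m$ of them. The pair $(A,w)$ can then be varied freely through the first and second derivatives of $f_0$. A subspace $H$ of dimension $d<n$ containing $f_1(x),\dots,f_m(x)$ depends on $(d-m)(n-d)$ parameters, while $AH\subset H$ and $w\in H$ impose $(d+1)(n-d)$ conditions. The bad jets therefore form a semialgebraic set of codimension at least
$$n-m+(m+1)(n-d)>n.$$
By Thom's transversality theorem, generic systems avoid it.
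\end{proof}

\subsection{Linear control systems on Lie groups}

On a Lie group, the symmetry of the system replaces compactness. Let $G$ be a connected Lie group, and identify its Lie algebra $\fg$ with the left-invariant vector fields. A \emph{linear control system} is
\begin{equation}\tag{$\Sigma_G$}
\dot g=\XC(g)+\sum_{i=1}^mu_iY^i(g),\qquad u\in\Omega,
\end{equation}
where $Y^i\in\fg$ and the flow $\varphi_s$ of $\XC$ consists of automorphisms. All brackets of length at least two belong to $\fg$. Under the LARC, the $Y^i$ and the brackets of lengths $2,\dots,k$ span $\fg$ for some $k\leq\dim G$, because their span grows strictly with $k$ until it stabilizes.

\begin{theorem}
Let $\Sigma_G$ satisfy the LARC, and let $k$ be as above. Let $\rho>1$ be arbitrary if $k\leq3$, in particular if $\dim G\leq3$, and let $\rho=\rho_k$ otherwise. Then there are arbitrarily small $Z_0,\dots,Z_m\in\fg$ such that the system
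$$\dot g=\XC+Z_0+\sum_{i=1}^mu_i\,(Y^i+Z_i),\qquad u\in\rho\Omega,$$
steers $g$ to $h$ whenever $g\rightsquigarrow h$ for $\Sigma_G$, the jumps being measured in a left-invariant Riemannian metric.
\end{theorem}

\begin{proof}
Use the correction of Proposition \ref{three} if $k\leq3$, and that of Proposition \ref{anyorder} otherwise. The corrected system has the stated form. Let $K$ be the compact set of points reachable from the identity $e$ in times in $[0,2]$. Apply Proposition \ref{rank} and Remark \ref{sametime} with $T=1$. We obtain a neighborhood $B$ of $e$ such that, for all $u$ and all $S\in[1,2]$, the corrected system reaches every point of $\phi(S,e,u)B$ from $e$ in time exactly $S$.

For both systems, the solution from $g$ is the solution from $e$ multiplied on the left by $\varphi_s(g)$. Hence the corrected system reaches every point of $\phi(S,g,u)B$ from $g$, for all $g\in G$. It remains to follow a sufficiently fine chain.
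\end{proof}

\begin{remark}
The system (\ref{spiral}) with $\mu=0$ is chain controllable. Indeed, the plane $\{t=0\}$ consists of equilibria, and every point can be steered to it and from it. Our perturbation is
$$\dot t=\rho u,\qquad\dot v=(1+\kappa)\,\rme^{it}-1,$$
and it is controllable for small $\kappa>0$. The perturbation $\mu\neq0$ of \cite{DGO} has the same effect while keeping the system linear, at the price of changing the group. Theorem \ref{closure} shows that on closed manifolds, for fields without a common zero, this fragility is the rule: every failure of controllability that does not come from a strict barrier is removed by an arbitrarily $C^2$-small perturbation.
\end{remark}

\end{document}
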